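# Exact abstractions of bounded size for linear dynamic networks with hidden feedback loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing unmeasured nodes from a linear dynamic network preserves the remaining signals. It can however discard constraints on which the identifiability of a module depends. We show that a bounded number of hidden nodes can carry all of these constraints. For $k$ retained nodes there is a computable, though very large, number $f(k)$ such that every network with rational modules has an exact abstraction with at most $f(k)$ auxiliary nodes, whose topology is a reduction of the original one. The hidden part must be well-posed, but may have any size and any feedback structure, and no genericity is assumed. The new modules are rational, but need not be proper or stable. If the modules are independently parameterized, and each hidden equation may be solved for any hidden signal in it, only finitely many model sets exist for each $k$. In these model sets, global identifiability of a module between retained nodes is characterized by finitely many forbidden pairs of graph patterns. At least $\lfloor k/2\rfloor^2$ auxiliary nodes can be necessary, and finiteness fails if all modules must be proper and stable.

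## 1 Introduction

An experiment on a large dynamic network usually involves only a few of its nodes. Whether a selected module can be identified nevertheless depends on the entire topology. This raises the question of how much of the unmeasured part must be kept in a model so that no information on the module is lost.

The question has been approached from several sides.

- Immersion (Dankers et al., 2016), the indirect inputs method (Linder and Enqvist, 2017) and their generalization by Weerts et al. (2020) eliminate all unmeasured nodes. Under graph conditions the target module stays invariant. Weerts et al. point out that invariance is not necessary, since the target may be recoverable from several modules of the abstracted network. Such a recovery uses relations between those modules, which are lost when they are parameterized independently.
- Identifiability analysis keeps the whole network. Path conditions are known for full excitation (Hendrickx et al., 2019) and for classes of partially excited and measured networks (Shi et al., 2023). General tests use Jacobians or Gröbner bases (Legat and Hendrickx, 2020; Hansson et al., 2026). Local identifiability does not imply global identifiability (Hansson, 2026).
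- Cut sparsifiers preserve all generic *ranks* between $k$ terminals, with $O(k^3)$ nodes (Kratsch and Wahlström, 2020), or $O(k^2)$ nodes in acyclic graphs (He et al., 2021). Bounds that do not depend on the size of the network also occur in multicast coding (Langberg et al., 2006; Song et al., 2010). Ranks do not determine identifiability, as Section 5 shows.
- Planar networks can be reduced by local moves (Postnikov, 2006). For nonplanar networks, Bourjaily et al. (2016) survey the varieties that arise from diagrams without redundant parameters.

This paper shows that the whole set of attainable transfer matrices can be preserved with a number of hidden nodes that depends only on $k$. The result is exact over the field of rational functions. An argument at each frequency, or up to Zariski closure, would not give this: it need not produce rational modules, and it ignores nongeneric systems.

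Two familiar operations are used: setting a module to zero, and solving a node equation for another signal. The second underlies the indirect observations of Weerts et al. (2020). The proof combines them with the directed grid theorem of Kawarabayashi and Kreutzer (2015). It also borrows the irrelevant vertex method of Robertson and Seymour (1995) and the use of linked cuts in Lagergren (1998).

Sections 2 and 3 introduce model sets and their transformations. Section 4 contains the main results, and Section 5 gives examples. Sections 6 and 7 treat identifiability and the limits of the results. Proofs are in the Appendix.

## 2 Dynamic network definition

We consider networks
$$w=G(q)w+R(q)r+v,$$
where $G$ has zero diagonal and its off-diagonal entries, the *modules*, are rational transfer functions. The *topology* $\Gamma$ specifies which modules may be nonzero. As in the network models of Weerts et al. (2020), modules need not be proper or stable.

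The nodes are divided into a set $\mathcal S$ of $k\ge1$ *retained* nodes and a set $\mathcal Z$ of *hidden* nodes. All measured nodes, all nodes excited by $r$, and both ends of the target module are retained. We assume that $I-G$ and $I-G_{\mathcal{ZZ}}$ are invertible. Eliminating $w_{\mathcal Z}$ gives
$$w_{\mathcal S}=(G_{\mathcal{SS}}+K)w_{\mathcal S}+R_{\mathcal S}r+\breve v,\qquad K=G_{\mathcal{SZ}}(I-G_{\mathcal{ZZ}})^{-1}G_{\mathcal{ZS}}. \tag{1}$$
No structure is imposed on the disturbance $\breve v$. A second network with the same $G_{\mathcal{SS}}$, $K$, $R_{\mathcal S}$ and $\breve v$ has the same retained signals. We call it an *exact abstraction*. Its hidden nodes are auxiliary and need not carry any of the original signals.

The modules may be taken from any infinite field $\mathbb F$. The main case is $\mathbb F=\mathbb R(z)$.

**Definition 1 (model set).** The model set $\mathcal K(\Gamma)$ consists of all matrices
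$$G_{\mathcal{SZ}}M^{-1}G_{\mathcal{ZS}}$$
in which $M$ is nonsingular, and $G_{\mathcal{SZ}}$, $G_{\mathcal{ZS}}$ and the off-diagonal part of $M$ vanish outside the links of $\Gamma$. All other entries, including the diagonal of $M$, are arbitrary elements of $\mathbb F$.

**Remark 1.** If the diagonal of $M$ has no zero, scaling its rows gives the form (1). Otherwise the rows must first be permuted, so that some equations are solved for another hidden signal. Both operations are equivalence transformations in the sense of Weerts et al. (2020). Definition 1 thus fixes which signals occur in each hidden equation, but not which of them is its output. If there is no loop among the hidden nodes, the diagonal cannot vanish and the distinction disappears.

## 3 Equivalent network representations

### 3.1 Diagrams

It is convenient to separate equations from signals. A *diagram* is a bipartite graph whose vertices are *rows* and *columns*. Among the columns are $k$ *sources*, and among the rows are $k$ *sinks*. These terminals are labelled by $\mathcal S$, have degree at most one, and are not adjacent to each other. The other vertices are *inner*. They have degree at most three and admit a perfect matching. A vertex of degree three is a *branch vertex*.

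A *realization* assigns an entry in $\mathbb F$ to every edge. This defines equations
$$Mw+Cu=0,\qquad y=Bw, \tag{2}$$
where $u$ is indexed by the sources and $y$ by the sinks. We require $M$ to be nonsingular, and call $K=-BM^{-1}C$ the *response*. The model set of a diagram is the set of its responses.

A network gives such a bipartite graph, apart from the degree bounds. Each hidden node supplies a row and a column, joined by an edge, and each link supplies another edge. Conversely, a diagram with a chosen perfect matching is a network whose hidden nodes are the matched pairs.

To *split* an inner row, divide its edges into two nonempty parts, give each part its own row, and join both rows to a new column. Columns are split dually. If one part is a single edge, this subdivides that edge.

**Definition 2.** A realization is *tight* if no inner vertex has degree one and no realization of the same diagram with the same response has a zero entry.

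**Proposition 1.** Splitting preserves the model set, and turns a tight realization into a tight realization. Every network has a diagram with the same model set.

**Proof:** See Appendix A.1. □

### 3.2 Reductions

**Definition 3.** A diagram is a *reduction* of another if it can be obtained from it by

1. deleting edges;
2. deleting components that consist of one edge between inner vertices;
3. replacing a path of five edges, whose four internal vertices have degree two, by a path of three edges.

Operation 2 does not affect the response, and operation 3 undoes a splitting. The model set of a reduction is therefore contained in the original model set. A reduction satisfies every constraint that the original topology imposes on $K$.

For each network we fix a diagram as in Proposition 1, and refer to its reductions as reductions of the network.

## 4 Abstraction of networks

The central fact is that tight realizations cannot be large.

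**Proposition 2.** There is a computable function $f_0$ such that, over every infinite field, a tight realization has at most $f_0(k)$ branch vertices.

**Proof:** See Appendices A.2–A.6. □

The argument runs as follows. A large diagram contains either a large cylindrical wall or a long narrow tube. In the tube, all backward flow can be removed by solving equations for other signals. In both cases there is a subgraph that can realize any linear relation between its ports. We disconnect its other edges, and then retune it to restore the response. The last step is solved by linear algebra, which is why the modules stay rational.

Put $f(k)=3f_0(k)+2k$.

**Theorem 1.** Every network (1) with $k$ retained nodes and modules in $\mathbb F$ has an exact abstraction with modules in $\mathbb F$ and at most $f(k)$ hidden nodes, whose topology is a reduction of the original one.

**Proof:** See Appendix A.7. □

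Immersion also gives an exact abstraction, but its topology generally allows responses that the original network cannot produce. Theorem 1 introduces no such responses.

The reduction in Theorem 1 depends on the module values. To describe all values at once, let $\mathcal H_k$ be the finite set of diagrams with at most $f(k)$ inner rows. The *profile* $\Pi(\Gamma)$ is the set of members of $\mathcal H_k$ that are reductions of $\Gamma$. It is a combinatorial object and does not depend on $\mathbb F$.

**Theorem 2.** For every topology $\Gamma$ with $k$ retained nodes and every infinite field,
$$\mathcal K(\Gamma)=\bigcup_{H\in\Pi(\Gamma)}\mathcal K(H). \tag{3}$$
Hence there are only finitely many model sets for each $k$. Moreover, there is a number $g(k)$ such that every $\Gamma$ has a *lossless abstraction* with at most $g(k)$ hidden nodes. This is a topology with the same links between retained nodes and, over every infinite field, the same model set.

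**Proof:** See Appendix A.7. □

## 5 Abstraction applied to example networks

**Example 1 (ranks do not suffice).** Let nodes 1, 2 and 3 be measured and excited. The only link between them is the target $G_{21}$. One hidden node has links to and from all three. Each retained node also forms a loop with a private hidden node.

Then $K$ is a diagonal matrix plus a matrix of rank at most one, so
$$K_{21}K_{13}K_{32}=K_{12}K_{23}K_{31}.$$
The experiment determines $N=G_{\mathcal{SS}}+K$. Whenever $N_{13}N_{32}\neq0$,
$$G_{21}=N_{21}-\frac{N_{12}N_{23}N_{31}}{N_{13}N_{32}}.$$
Immersion loses this relation. Every minor of $K$ is generically nonzero, so $K$ has the same generic ranks as an unconstrained matrix. With an unconstrained $K$, the target is not identifiable.

**Example 2 (equations must be solved for other signals).** Join two retained nodes by a chain of hidden nodes, with links in both directions between neighbours. Deleting any link forces $K_{12}$ or $K_{21}$ to vanish, however long the chain is.

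Now set the diagonal entries of two adjacent hidden nodes $h$ and $h+1$ to zero. Their equations become
$$\alpha w_{h-1}+\beta w_{h+1}=0,\qquad \gamma w_h+\delta w_{h+2}=0.$$
Solved for $w_{h+1}$ and $w_h$, they are two series connections in opposite directions. In effect, the chain has become two nodes shorter.

## 6 Identification setting for the target module

Fix $\mathcal S$, the links within $\mathcal S$, a target link $G_{ji}$ among them, and measured and excited sets $\mathcal C,\mathcal R\subset\mathcal S$. Take $\mathbb F=\mathbb R(z)$.

A *model on $\Gamma$* is a pair $(G_{\mathcal{SS}},K)$ such that $G_{\mathcal{SS}}$ is supported on the given links, $K\in\mathcal K(\Gamma)$, and
$$T=(I-G_{\mathcal{SS}}-K)^{-1}$$
exists and is proper and stable. Its *data* are $T_{\mathcal{CR}}$. The target is *globally identifiable* if any two models with the same data have the same $G_{ji}$.

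Call a pair $H,H'\in\mathcal H_k$, possibly equal, *ambiguous* if a model on $H$ and a model on $H'$ have the same data and different values of $G_{ji}$.

**Theorem 3.** In this setting:

1. For all data, $\Gamma$ and any lossless abstraction of it allow the same values of $G_{ji}$.
2. The target is globally identifiable if and only if $\Pi(\Gamma)$ contains no ambiguous pair.
3. Every property of the set of models on $\Gamma$ is determined by $\Pi(\Gamma)$.

**Proof:** See Appendix A.7. □

For each $k$, this is a necessary and sufficient graph condition under partial excitation and measurement, valid for hidden parts of any size. The theorem asserts that the list of ambiguous pairs is finite. It does not provide an algorithm for computing that list.

## 7 Limits of abstraction

The number of auxiliary nodes must grow with $k$. The following bound uses a graph of Kratsch and Wahlström; see He et al. (2021, Lemma 21).

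**Proposition 3.** Any bounds for which Theorems 1 and 2 hold satisfy $f(k),g(k)\ge\lfloor k/2\rfloor^2$.

**Proof:** See Appendix A.8. □

It also matters that the modules range over a field. Let $\mathcal K^{\rm st}(\Gamma)$ be the set of matrices $K$ in (1) obtained with proper and stable modules.

**Proposition 4.** There are infinitely many sets $\mathcal K^{\rm st}(\Gamma)$, even for $k=2$ and without loops among the hidden nodes.

**Proof:** See Appendix A.9. □

Thus no bounded number of hidden nodes can represent all model sets with proper and stable modules.

## 8 Conclusions

For independently parameterized rational modules, the hidden part of a network acts on $k$ retained nodes through one of finitely many model sets in the sense of Definition 1. Every such set has a representative of bounded size, which preserves exactly what the transfer data determine about a target module.

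The bound $f$ inherits the growth of the directed grid theorem, and no estimate for $g$ is given. Both leave a large gap to the quadratic lower bound. It also remains open whether finiteness holds over $\mathbb R(z)$, in the presence of hidden loops, when the output of every hidden equation is prescribed.

## Appendix

### A.1 Proof of Proposition 1

After a row is split, its equation becomes
$$\rho_1+\alpha w'=0,\qquad \rho_2+\beta w'=0,$$
where $w'$ occurs nowhere else. The choice $\alpha=1$, $\beta=-1$ recovers any original realization.

Conversely, nonsingularity gives $(\alpha,\beta)\ne0$. Eliminating $w'$ leaves the row $\beta\rho_1-\alpha\rho_2$, and preserves nonsingularity and the response. Both parts are nonempty, so a zero entry in the split realization gives a zero entry after elimination. Hence tightness is preserved. Columns are treated by transposition.

Given a network, move the edges of each source to a new inner column, and join this column and the source by a new row. Nonsingularity forces the new signal to be a multiple of the source signal, so the model set is unchanged. Treat the sinks dually. Finally, split vertices until all degrees are at most three. □

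### A.2 Orientations and cuts

Until the end of Appendix A.6, fix a tight realization.

An *orientation* of a set $X$ of inner vertices is a set of *matched* edges meeting $X$, with exactly one at each vertex of $X$. Matched edges are directed from row to column. The other edges meeting $X$ are directed from column to row. Edges with exactly one end in $X$ are *boundary edges*, and each of them enters or leaves $X$.

Every row of $X$ has one outgoing edge, and every column has one incoming edge. Edge-disjoint paths through $X$ are therefore vertex-disjoint in $X$. Reversing such paths gives another orientation. This is the usual correspondence between matchings and disjoint paths (Ingleton and Piff, 1973; Postnikov, 2006).

We fix a perfect matching of the inner vertices and call it the *global orientation*. Put $\phi(a)=a(a+k+2)$.

**Lemma 1.** Suppose that an orientation of $X$ has $a$ entering and $b$ leaving edges.

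1. At most $a(a+k)$ edges join a column of $X$ to a row outside $X$.
2. At most $b(b+k)$ edges join a row of $X$ to a column outside $X$.
3. In the global orientation, $X$ has at most $\phi(\min(a,b))$ boundary edges.

**Proof.** Let $\kappa$ be the number of columns of $X$ minus its number of rows. Let $n_1$ be the number of edges in statement 2. Counting matched edges gives $a=\kappa+n_1$.

Call a column *near* if it lies in $X$ or is adjacent to a row of $X$. Call the other inner columns *far*. Write $\Xi=\begin{bmatrix}M&C\\B&0\end{bmatrix}$.

The rows of $X$ are independent and involve only near columns. Their solution space $\mathcal N$, in the near variables, has dimension at most $a$. The far columns are independent and supported on rows outside $X$. Let $\mathcal W$ be the coordinate space of these rows, including the sinks, modulo the span of the far columns. Then $\dim\mathcal W\le k+\kappa+n_1=k+a$.

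Each edge $(r,c)$ in statement 1 defines a linear map $\mathcal N\to\mathcal W$, namely $w\mapsto w_c[e_r]$. If there are more than $a(a+k)$ such edges, these maps are dependent. There is then a nonzero matrix $\delta$, supported on these edges, such that
$$\delta w=\Xi h(w)\qquad(w\in\mathcal N),$$
where $h$ is linear and takes values in the far coordinates.

Since $\delta h(w)=0$, the substitution $w\mapsto w-th(w)$ is a bijection from the solutions of (2) for $\Xi$ to those for $\Xi+t\delta$. It preserves $u$ and $y$. Thus $\Xi+t\delta$ is a realization with the same response. Some $t$ makes an entry zero, contradicting tightness. This proves 1, and 2 follows by transposition.

For 3, enlarge $X$ to $X^+$ by adding the columns matched to its rows. At most $a$ edges enter $X^+$. All leaving edges start at columns, so there are at most $a(a+k)$ of them. Each added column has an outgoing edge, which leaves $X^+$ or enters $X$. Hence $b\le a(a+k)+a$, and $a+b\le\phi(a)$. The other bound is dual. □

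### A.3 Subgraphs that realize every relation

A *mixer of order $s$* in an oriented set $X$ is a subgraph $H$, with vertices in $X$, of the following form.

- It contains $s$ disjoint directed paths, the *wires*, each running from a column to a column.
- The wires are divided into consecutive *stages*. Each stage contains a row of every wire.
- A stage has at most one *jump*. This is a directed path from one wire to another, with both ends in that stage and neither at the end of a wire. It is otherwise disjoint from the wires and the other jumps.
- For some strongly connected digraph on the set of wires, the stages form $N(s)$ rounds. Each round has a stage without a jump and, for each arc of the digraph, a stage whose jump follows that arc.

The number $N(s)$ is fixed in Lemma 2. The *interior* $H^\circ$ consists of all vertices of $H$ except the first and last columns of the wires. The signals at these columns are denoted by $\xi,\eta\in\mathbb F^s$. Every edge at $H^\circ$ that is not in $H$ is unmatched.

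**Lemma 2.** There is a computable choice of $N(s)$, independent of $\mathbb F$, with the following properties.

1. For every $s$-dimensional subspace $\mathcal L\subset\mathbb F^s\times\mathbb F^s$, the entries on $H$ can be chosen so that $(\xi,\eta)$ maps the solutions of the equations of $H$ bijectively onto $\mathcal L$.
2. Every set of first columns is joined by disjoint paths in $H$ to every equally large set of last columns.

**Proof.** A stage with a jump from wire $a$ to wire $b$ realizes $I+tE_{ba}$ for every $t$. A stage without a jump realizes every diagonal matrix. For distinct $a,b,c$, the commutator of $I+tE_{cb}$ and $I+E_{ba}$ is $I+tE_{ca}$.

By strong connectivity and Gaussian elimination, boundedly many rounds therefore realize every invertible matrix, with nonzero matched entries. Apply this to permutation matrices. Since $H$ is acyclic, the expansion of a minor over disjoint path families gives 2.

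For 1, the kernels of the two coordinate projections of $\mathcal L$ intersect trivially. A basis adapted to them gives
$$\mathcal L=\{(A_1D_1\zeta,\ A_2D_2\zeta):\zeta\in\mathbb F^s\}.$$
Here $A_1,A_2$ are invertible, and $D_1,D_2$ are diagonal zero-one matrices with no common zero on the diagonal.

First realize $\xi'=A_1^{-1}\xi$. Then use one row of each wire, in a stage without a jump, to impose $D_2\xi'=D_1\eta'$. Finally realize $\eta=A_2\eta'$. All interior signals are determined by $(\xi,\eta)$. □

Let $X'\subset X$. We say that $X$ *controls* $X'$ if $X$ has an orientation, a mixer $H$, and a nonempty set $E_0$ of unmatched edges, such that the following conditions hold.

**(C1)** The edges of $E_0$ have both ends in $X$ and are not in $H$. Every edge at $H^\circ$ belongs to $H$ or to $E_0$.

**(C2)** Suppose that disjoint directed paths in $X$ start with a set $I$ of entering edges. Suppose they end with a set $J$ of leaving edges and at a set $\mathcal T$ of columns of $X'$. Then there is such a family, with the same $I$ and $J$, that avoids $E_0$ and ends at $|\mathcal T|$ first columns of $H$ instead of at $\mathcal T$.

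**(C3)** The corresponding statement holds for families that start with $I$ and at rows of $X'$, and end with $J$. These rows are replaced by last rows of wires of $H$.

**Lemma 3.** There is no chain $X_0\supset X_1\supset\dots\supset X_{2k+1}$ in which each set controls the next.

**Proof.** Let $p_c$ be row $c$ of $-M^{-1}C$, and let $q_r$ be column $r$ of $BM^{-1}$. The spans of $\{p_c:c\in X_i\}$ and $\{q_r:r\in X_i\}$ decrease with $i$. Their dimensions sum to at most $2k$. Hence two consecutive sets $X\supset X'$ have the same spans $\mathcal P$ and $\mathcal Q$. Take $H$ and $E_0$ for this pair.

*Step 1: changes inside $X$.* Suppose that a realization $M'=M+\delta$ differs only on edges with both ends in $X$. We have
$$M'^{-1}-M^{-1}=-M'^{-1}\delta M^{-1}=-M^{-1}\delta M'^{-1}.$$
Thus $p'_c\in\mathcal P$ and $q'_r\in\mathcal Q$ for $c,r\in X$. The rows of $K-K'$ lie in $\mathcal P$, and its columns lie in $\mathcal Q$.

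*Step 2: setting $E_0$ to zero.* Choose columns $\mathcal T\subset X'$ whose vectors $p_c$ form a basis of $\mathcal P$. By Cramer's rule, replacing these columns of $M$ by suitable source columns gives a nonsingular matrix.

Regard its determinant as a polynomial in the entries inside $X$, with all other entries fixed. Some monomial has a nonzero coefficient. This monomial is a matching $\mu$ inside $X\setminus\mathcal T$. Up to sign, its coefficient is the complementary minor with all entries inside $X$ set to zero. It therefore depends only on the union of $\mathcal T$ and the vertices covered by $\mu$.

Since the coefficient is nonzero, some set $\beta$ of boundary edges covers each remaining vertex of $X$ exactly once. The symmetric difference of $\mu\cup\beta$ and the orientation consists of cycles and a path family as in (C2). Take the replacement family given by (C2), and exchange matched and unmatched edges along it.

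The result avoids $E_0$ and uses the same boundary edges $\beta$. It covers all of $X$ except a set $\mathcal T'$ of $|\mathcal T|$ first columns. In the determinant with $\mathcal T'$ in place of $\mathcal T$, its monomial has the same coefficient up to sign. This determinant is therefore a nonzero polynomial even when $E_0$ is set to zero.

The same argument with $\mathcal T=\emptyset$ applies to $\det M'$. By (C3), its transpose applies to a basis of $\mathcal Q$. Since $\mathbb F$ is infinite, we can make these three determinants and all entries on $H$ nonzero, with $E_0$ zero. By Step 1, the vectors $p'_c$ at the first columns then span $\mathcal P$. The vectors $q'_r$ at the last rows span $\mathcal Q$.

*Step 3: restoring the response.* In this realization the mixer imposes $\eta=\Delta\xi$ for some matrix $\Delta$. Inject signals into its last rows, so that $\eta=\Delta\xi+\nu$. By (C1) and the nonsingularity of $M'$, the solutions of the equations outside $H$ are parameterized bijectively by $(u,\nu)$. They satisfy
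$$\xi=Pu+D\nu,\qquad y=K'u+Q\nu,$$
where $P$ has row space $\mathcal P$ and $Q$ has column space $\mathcal Q$.

By Step 1, $K-K'=Q\Theta P$ for some $\Theta$. The subspace
$$\mathcal L=\{(\xi,\Delta\xi+\Theta\zeta):\ \xi=(I+D\Theta)\zeta,\ \zeta\in\mathbb F^s\}$$
has dimension $s$, because this parameterization is injective. Retune $H$ to realize $\mathcal L$ by Lemma 2.

The equations now give $\nu=\Theta\zeta$ and $\zeta=Pu$. They have exactly one solution for each $u$, and
$$y=(K'+Q\Theta P)u=Ku.$$
The entries on $E_0$ are zero, contradicting tightness. □

### A.4 Walls

In this subsection we use the global orientation. A *wall of order $r$* consists of $r$ disjoint directed cycles and $2r$ disjoint directed *radial paths*. Each radial path meets each cycle in a nonempty subpath, and the radial paths occur in the same cyclic order on every cycle. They visit the cycles alternately in increasing and decreasing order.

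**Lemma 4.** Given $b$ and $r'$, there is a computable $r$ with the following property. If $X$ has at most $b$ boundary edges and contains a wall of order $r$, then it controls a set that has at most $2\phi(b)$ boundary edges and contains a wall of order $r'$.

**Proof.** Put $s=2b+2$, and divide the cycles into groups of $s$ consecutive cycles. In each group, form a mixer from arcs of the cycles, using segments of the first few radial paths as jumps. The number of radial paths needed depends only on $s$. Call these mixers *windows*.

Discard the at most $b$ windows that meet a boundary edge of $X$. Take $r$ large enough that more than $b$ radial paths in each direction avoid all windows. The further requirements on $r$ below depend only on $b,r',k$.

*Step 1: large and small sets.* Let $Y$ be empty or the interior of a window. Suppose that at most $b$ edges enter $U\subset X\setminus Y$ from $X\setminus(Y\cup U)$.

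A cycle of the wall that avoids $Y$ and these edges is contained in $U$ or disjoint from it. Both cases cannot occur, since more than $b$ radial paths would then enter $U$. Call $U$ *large* or *small* accordingly.

A large set contains all but at most $b$ of the cycles avoiding $Y$. It also contains all but at most $b$ of the other windows, since a jump that ends in $U$ without entering it lies in $U$. Similarly, a small set is disjoint from all but at most $b$ of these cycles and windows. The same conclusions hold with leaving edges in place of entering edges.

*Step 2: the controlled set.* Among subsets of $X$ that contain a cycle of the wall, let $U^-$ minimize the number of entering edges. Let $U^+$ minimize the number of leaving edges. Both minima are at most $b$, so both sets are large.

Put $X'=U^-\cap U^+$. It contains all but at most $2b$ cycles, and has at most $2\phi(b)$ boundary edges by Lemma 1. For large $r$, there are $\max(r',2b+1)$ consecutive cycles which, with the radial segments between them, avoid these edges. This connected subgraph lies in $X'$. Hence $X'$ contains a wall of order $r'$.

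*Step 3: a cut inequality.* Fix a family as in (C2), with boundary sets $I,J$. For $U\subset X$, let $c(U)$ count

- the edges of $I$ entering $U$;
- the edges from $X\setminus U$ to $U$;
- the edges of $J$ whose tails are outside $U$.

We claim that $c(U)\ge|I|$ whenever $U$ contains a cycle of the wall. Otherwise $U$ is large, so $U\cap U^-$ contains such a cycle too. The number of entering edges is submodular. By the choice of $U^-$, no more edges enter $U\cup U^-$ than enter $U$.

The difference between $c(U)$ and the number of edges entering $U$ does not increase when $U$ grows. Therefore $c(U\cup U^-)\le c(U)<|I|$. This is impossible, because $\mathcal T\subset U^-$ and so each given path contains an edge counted by $c(U\cup U^-)$.

*Step 4: most windows are suitable.* For a window $H$, let $J_H$ be the set of first edges of its wires. Consider two conditions on paths through $X\setminus H^\circ$:

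(a) there are $|J|$ disjoint paths from $I$ to $J$;

(b) there are $|I|$ disjoint paths from $I$ to $J\cup J_H$.

If both hold, augment the family in (a) to a maximum flow into $J\cup J_H$. Augmentation keeps all edges of $J$ in use. Removing the final edges that lie in $J_H$ gives the family required by (C2).

Let $c_H$ be the count $c$ computed in $X\setminus H^\circ$. If (a) fails, Menger's theorem gives a set $U_H$ with $c_H(U_H)<|J|$. If (b) fails, it gives a set $U_H$ such that $c_H(U_H)$, plus the number of first columns outside $U_H$, is less than $|I|$.

In the second case $U_H$ is large. To see this, remove $H^\circ$ from the $s$ cycles of the window, leaving paths that end at the first columns. Since $s>2b$, one of these paths ends in $U_H$ without entering it, and so lies in $U_H$. If $U_H$ were small, more than $b$ radial paths would enter it on their way to this path.

There are thus three kinds of failure: (a) with $U_H$ large, (a) with $U_H$ small, and (b) with $U_H$ large. Suppose that $(2b+1)(b+1)$ windows fail in the same way.

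By Step 1, each $U_H$ has at most $b$ exceptions among the other windows. A digraph of out-degree at most $b$ is $(2b+1)$-colourable. We can therefore select $b+1$ windows, none of which is an exception for another. Let $Y^*$ be the union of their interiors.

- If (a) fails with large sets, take the given paths that end in $J$. Stop each at its first vertex in $Y^*$, if it has one. There are at most $b$ paths, so they avoid the interior of some selected window $H$. Each ends in $J$ or in $U_H$. Hence $c_H(U_H)\ge|J|$.
- If (a) fails with small sets, keep instead the final segments from the last vertex in $Y^*$, if there is one. They avoid some selected $H^\circ$, and start in $I$ or outside $U_H$. Again $c_H(U_H)\ge|J|$.
- If (b) fails, add to $Y^*$ a cycle of the wall contained in all $b+1$ selected sets $U_H$. By Step 3 and Menger's theorem, there are $|I|$ edge-disjoint paths from $I$ to $J$ or $Y^*$. Stop them at their first vertex in $Y^*$. As in the first case, some selected $H$ has $c_H(U_H)\ge|I|$.

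Each case is a contradiction. Thus fewer than $3(2b+1)(b+1)$ windows fail for a given pair $(I,J)$. With all directions reversed, the same argument applies to (C3), using $U^+$ and the last edges of the wires.

There are at most $2^b$ pairs $(I,J)$. For large $r$, one window works for all of them. Let $E_0$ consist of the edges at its interior that are not in it. This set includes an edge of an unused radial segment, and satisfies (C1). □

The set of all inner vertices has at most $2k$ boundary edges. Applying Lemma 4 a total of $2k+1$ times, and then Lemma 3, gives a computable $r_0(k)$ such that **the diagram contains no wall of order $r_0(k)$**.

### A.5 Tubes

We will use the following observation twice.

**(H)** Suppose that each interval of a sequence has an integer value between $0$ and $W$, and that values do not decrease on passing to a subinterval. An interval of length $nL^{W+1}$ then contains $L$ consecutive blocks, each of length at least $n$, that all have the same value as their union.

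To see this, divide the interval into $L$ equal blocks, and pass to a block of larger value whenever there is one. This can happen at most $W$ times.

A *tube of width $W$ and length $\ell$* is an oriented set divided into layers $L_1,\dots,L_\ell$, each containing a branch vertex. Every edge meeting the set lies within a layer, runs to the next layer, enters $L_1$ from outside, or leaves $L_\ell$ to the outside. At most $W$ edges enter any layer, and at most $W$ leave it.

**Lemma 5.** The length of a tube of width $W$ is bounded by a computable function of $W$ and $k$.

**Proof.** We use induction on $W$. Assign to each interval of layers the maximum number of disjoint paths through it. By (H), a sufficiently long tube contains $L$ consecutive blocks, each with at least $n\ge2$ layers, that have the same value $s$ as their union. The numbers $n$ and $L$ are chosen below.

Fix $s$ disjoint paths through the union and call them wires. For each block, form a digraph on the wires. It has an arc $a\to b$, for $a\ne b$, if the block contains a directed path from wire $a$ to wire $b$ that is otherwise disjoint from the wires.

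*Case 1: $s\ge2$, and one of these digraphs is not strongly connected.* Choose a nonempty proper set of wires with no arc leaving it. Let $U$ be the set of vertices reachable from these wires within that block. It meets no other wire, and at most $W$ edges leave it.

Every edge from the rest of the block into $U$ ends at a row. Indeed, the unique incoming edge of a column of $U$ comes from $U$ or lies on a chosen wire. By Lemma 1 there are at most $W(W+k)$ such edges.

For large $n$, a long run of layers meets none of them. In this run, $U$ and its complement are not joined by any edge. Both contain a wire, so both have width at most $W-1$. One of them has a branch vertex in at least half of the layers. Merging layers gives a narrower tube, which contradicts the induction hypothesis when $n$ is large enough.

*Case 2: $s\le1$, or all the digraphs are strongly connected.* This includes the base case $W=0$. Let $X_i$ be the union of blocks $i+1,\dots,L-i$.

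For large $L$, many blocks of $X_{2k+1}$ have the same digraph. Selecting at most one jump from each gives a mixer $H$ in $X_{2k+1}$ on all $s$ wires. Leave at least one block without a selected jump. We show that $X_i$ controls $X_{i+1}$ for $0\le i\le2k$.

Let $E_0$ consist of the unmatched edges that meet $X_{i+1}$ and lie neither on a wire nor in $H$. A branch vertex has two unmatched edges, of which the wires use at most one. The block without a selected jump therefore shows that $E_0\ne\emptyset$. Condition (C1) holds.

By Menger's theorem, some set $F_1$ of $s$ edges meets every path through the first block of $X_i$. It contains exactly one edge of each wire. After that edge, a wire avoids every vertex reachable from the entering edges of $X_i$ without using $F_1$. Otherwise there would be a path through the block avoiding $F_1$. Choose $F_2$ in the last block in the same way. It has the dual property.

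Given a family as in (C2), keep the initial segment of each path up to its first edge in $F_1$. For paths ending in $J$, also keep the final segment from the last edge in $F_2$. Extend these segments along the wires to the ends of $H$. They remain disjoint by the preceding paragraph.

Stop $|\mathcal T|$ of the initial segments at first columns. Join the others to the final segments by Lemma 2(2). The new family avoids $E_0$, which proves (C2). For (C3), let the surplus final segments start at the last rows of their wires.

This gives a chain forbidden by Lemma 3. □

### A.6 Proof of Proposition 2

We use the following consequence of Kawarabayashi and Kreutzer (2015, Theorem 3.7 and Remark 3.4 in the arXiv version).

> For every $r$ there is a computable $t$ with this property. If a digraph has a family of pairwise intersecting strongly connected subgraphs that no set of fewer than $t$ vertices meets in every member, then it contains a wall of order $r$.

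Apply this to the globally oriented inner vertices, with $r=r_0(k)$.

*Step 1: balanced cuts.* For every vertex set $Y$, one can delete fewer than $t$ vertices so that no strong component contains more than half of $Y$. Otherwise the components containing more than half would form a family as above.

Order the remaining strong components topologically. Let $A$ be the shortest initial union containing at least a quarter of $Y$, or the whole union if there is none. Both $A$ and its complement contain at most $3|Y|/4+t$ vertices of $Y$. At most $3t+k$ edges enter $A$. By Lemma 1, it has at most $\sigma=\phi(3t+k)$ boundary edges.

*Step 2: nested cuts.* Write $\partial U$ for the vertices of $U$ that meet its boundary edges, and $\beta(U)$ for its number of branch vertices. Put $W_0=8(\sigma+t)$.

Suppose that $|\partial U|\le W_0$ and $\beta(U)>4t$. Apply Step 1 to the branch vertices of $U$, and keep the part $U_1$ of $U$ that has more of them. Apply Step 1 to $\partial U_1$, and keep the part $U_2$ of $U_1$ with more branch vertices. Then
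$$\tfrac14\beta(U)\le\beta(U_2)<\beta(U),\qquad |\partial U_2|\le\tfrac34(W_0+\sigma)+t+\sigma\le W_0.$$

Start with all inner vertices. If there are more than $4^{n+1}t$ branch vertices, iteration gives sets $A_0\subset\dots\subset A_n$. Each has at most $3W_0$ boundary edges, and each consecutive difference contains a branch vertex.

*Step 3: reversing the backward flow.* For $i<j$, let $\lambda(i,j)$ be the minimum number of edges entering a set $A$ with $A_i\subset A\subset A_j$. Given $\ell$, observation (H) gives, for large $n$, a run of $2\ell+1$ intervals that all have the same value $\lambda$ as their union.

Choose minimizers $A'_0\subset\dots\subset A'_\ell$ in the odd intervals. Each consecutive difference contains a branch vertex. By Menger's theorem for the union of the intervals, there are $\lambda$ edge-disjoint paths from outside $A'_\ell$ to $A'_0$.

Exactly $\lambda$ edges enter each $A'_h$. Thus each path enters $A'_h$ exactly once and never leaves it, and the paths use all its entering edges.

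Reverse the parts of these paths that meet $X=A'_\ell\setminus A'_0$. In the resulting orientation of $X$, no edge meeting $X$ enters any $A'_h$. Each $A'_h$ has at most $\phi(3W_0)$ boundary edges by Lemma 1.

Take the differences $A'_h\setminus A'_{h-1}$ as layers. Subdivide every edge meeting $X$ that skips a layer, and place the new vertices in the skipped layers. This preserves tightness by Proposition 1. The result is a tube of width $\phi(3W_0)$ and length $\ell$.

Lemma 5 bounds $\ell$, and hence bounds the number of branch vertices. All constants are computable from $k$ and independent of $\mathbb F$. □

### A.7 Proofs of Theorems 1–3

Let $K\in\mathcal K(\Gamma)$. In the diagram of $\Gamma$, choose a realization of $K$ with the fewest nonzero entries, and delete its zero edges.

An inner row of degree one forces its column signal to vanish. By minimality, that column has no other edge. The dual statement holds for columns. Deleting these isolated pairs leaves a tight realization, which has $\beta\le f_0(k)$ branch vertices.

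No component is a cycle without terminals, since its unmatched entries could be set to zero. The edges therefore form at most $(3\beta+2k)/2$ paths between terminals and branch vertices. Shorten each to at most four edges. At most $\beta+3(3\beta+2k)/2$ inner vertices remain, and hence at most $f(k)$ inner rows.

Thus $K$ is a response of a member of $\Pi(\Gamma)$. This proves (3), the reverse inclusion having been noted in Section 3.2.

The nonsingular matrix $M$ of this realization has a perfect matching of nonzero entries. Solve each equation for its matched signal, and keep $G_{\mathcal{SS}}$, $R_{\mathcal S}$ and $\breve v$. This gives the network in Theorem 1.

There are finitely many profiles. For each profile that occurs, choose a network with that profile and the fewest hidden nodes. Let $g(k)$ be the largest of these numbers. The links within $\mathcal S$ do not affect the profile and can be chosen freely. Theorem 2 now follows from (3).

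Finally, (3) shows that the models on $\Gamma$ are exactly the models on the members of $\Pi(\Gamma)$. This proves statements 1 and 3 of Theorem 3. Global identifiability fails precisely when two such models have the same data and different targets, which proves statement 2. □

### A.8 Proof of Proposition 3

Choose $\lfloor k/2\rfloor$ disjoint pairs of retained nodes. For each ordered choice $(I,J)$ of these pairs, create a hidden node with links from $I$ and to $J$. Every block $K_{JI}$ has rank at most one. Choose $K$ so that the blocks have no zero entries, and any two blocks in the same block row or block column together have rank two.

Consider any network whose model set contains $K$ and is contained in the model set just described. The maximal rank of a block equals the number of disjoint paths through the hidden part (van der Woude, 1991). By Menger's theorem, one vertex $h(I,J)$ meets all such paths from $I$ to $J$. It is hidden, because all four entries of the block are nonzero.

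No vertex can separate two blocks in the same block row or block column, since they together have rank two. Suppose that $h$ separates $(I,J)$ and $(I',J')$, with $I\ne I'$ and $J\ne J'$. There are paths from $I$ to $h$ and from $h$ to $J'$. The vertex $h(I,J')$ must meet all paths of the first kind or all of the second kind. It then also separates $(I,J)$ or $(I',J')$, which has been excluded.

The vertices $h(I,J)$ are therefore distinct. □

### A.9 Proof of Proposition 4

For $n\ge2$, let $\Gamma_n$ have layers $0,\dots,n$ of two nodes each. Layers $0$ and $n$ are both identified with the retained nodes. Consecutive layers are joined by two straight links and one cross link, in alternating directions. Its responses are products of $n$ alternately lower and upper triangular matrices. The sets $\mathcal K^{\rm st}(\Gamma_n)$ increase with $n$.

Proper stable modules are continuous real functions of $x=z^{-1}\in[0,1]$. If $\det K=1$, no diagonal entry of any factor vanishes on this interval. Up to a constant diagonal sign matrix, each factor then has positive eigenvalues. It never sends a nonzero vector to a negative multiple of itself.

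Each factor therefore changes the absolute value of the net rotation of a continuous nonzero vector over $[0,1]$ by less than $2\pi$. The net rotation of $K(x)e_1$ is less than $2\pi n$ in absolute value.

Now put
$$E(x)=\begin{bmatrix}1&x\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-x&1\end{bmatrix}.$$
It has determinant one and no negative eigenvalue on $[0,1]$. Thus the angle from $E^je_1$ to $E^{j+1}e_1$ is continuous in $x$, with values in $(-\pi,\pi)$, and vanishes at $x=0$.

The matrix $E(1)$ has order six and no real eigenvector. At $x=1$, these angles therefore have a common sign, and any six consecutive ones sum to a nonzero multiple of $2\pi$. Hence $E^{6N}e_1$ has net rotation at least $2\pi N$ in absolute value.

It follows that $E^{6N}$ belongs to $\mathcal K^{\rm st}(\Gamma_{12N})$ but not to $\mathcal K^{\rm st}(\Gamma_N)$. The increasing sequence does not stabilize. □
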